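\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Littlewood polynomials on convex sets\\ and the leg profile of an unordered spider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small a polynomial in a fixed number of variables, with coefficients in $\{-1,0,1\}$, can be on a convex subset of the torus. If the set has small measure $v$, the answer is $\exp(-\Theta(1/v))$, whatever the shape of the set and with no restriction on the degree. This extends a theorem of Borwein and Erd\'elyi to several variables, and it removes the dependence on the degree from the bounds used in trace reconstruction of spiders and matrices. A dual construction shows that every array with entries in $[-\mu,\mu]$, where $\mu<1$ is fixed, has a $\pm1$ approximation with error $\exp(-\Omega(1/v))$ on a given symmetric convex frequency band of measure $v$. This rate is optimal. Finally, consider a spider with at most $n$ nodes, legs of length at most $d$ and labels from an $r$-letter alphabet, whose traces do not show the order of the legs. For fixed $r$, fixed deletion probability, and $\log n\le d\le n^c$ with $c>0$ a small constant, we prove that
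\[
\exp\left(\Theta\left(d^{\frac{r}{2r+2}}(\log n)^{\frac{r+2}{2r+2}}\right)\right)
\]
traces are necessary and sufficient to recover the multiset of letter counts of the legs.

\textbf{Keywords:} Littlewood polynomials, Trace reconstruction, One-bit quantization
\end{abstract}

\section{Introduction}

In the \emph{string trace reconstruction problem} \cite{BKKM}, each bit of an unknown $n$-bit string is deleted independently with probability $q$, and one must recover the string from several such \emph{traces}. Burudgunte, Valiant, and Wang \cite{BVW} recently showed that quasipolynomially many traces suffice. For fixed $q$, the best known bounds are $\exp(\mathcal O((\log n)^3(\log\log n)^6))$ from above \cite{OAIupper} and $n^{\Omega(\log\log n)}$ from below \cite{OAIlower}. Matching bounds are known for \emph{mean-based} algorithms, which use only the average value of each position of the trace. These need $\exp(\Theta(n^{1/3}))$ traces \cite{DOS,NP}.

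That sharp answer rests on a theorem of Borwein and Erd\'elyi \cite{BE}. As is customary in this area, we call a polynomial with coefficients in $\{-1,0,1\}$ a \emph{Littlewood polynomial}. Their theorem says that a nonzero Littlewood polynomial has modulus at least $\exp(-C/v)$ somewhere on every arc of the unit circle of measure $v$. The degree plays no role, and for short arcs the bound is best possible up to the value of $C$.

Objects with more structure than strings lead to polynomials in several variables. A \emph{spider} consists of an unlabeled root with paths of labeled nodes, called \emph{legs}, attached to it. Davies, R\'acz, and Rashtchian \cite{DRR} introduced trace reconstruction for spiders. Sun and Yue \cite{SY} treated every deletion probability by using one variable for the leg and another for the depth. Their main tool \cite[Lemma 3.2]{SY} extends a lemma of Krishnamurthy, Mazumdar, McGregor, and Pal \cite{KMMP} on matrices. It gives the lower bound $\exp(-\mathcal O(L_1L_2\log D))$ for a bivariate Littlewood polynomial of degree $D$ on a product of arcs of measures $1/L_1$ and $1/L_2$. Zhong and Zhang \cite{ZZ} proved a related inequality for sparse polynomials. All of these bounds weaken as the degree grows.

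We show that in several variables, as in one, only the measure of the set matters. Give $\T^r=(\R/2\pi\Z)^r$ its Haar probability measure. Call $E\subseteq\T^r$ \emph{convex} if it is the image of a compact convex subset of $\R^r$ with nonempty interior, and \emph{symmetric convex} if that subset can be taken symmetric about the origin. For an integer $H\ge1$, let
\[
m(E,H)=\inf_f\ \max_{\theta\in E}\,\bigl|f(e^{i\theta_1},\dots,e^{i\theta_r})\bigr|,
\]
where $f$ runs over the nonzero polynomials of all degrees with integer coefficients in $[-H,H]$. The case $H=1$ is that of Littlewood polynomials. Our main result is the following.

\begin{theorem}\label{main}
For every $r\ge1$ there are constants $c,C>0$ such that, for every convex set $E\subseteq\T^r$ of measure $v$ and every integer $H\ge1$,
\[
m(E,H)\ge(2H)^{-C/v}.
\]
If $v\le c$, then also $m(E,H)\le(2H)^{-c/v}$.
\end{theorem}

The set $E$ may be arbitrarily thin, may point in any direction, and may wind around the torus many times.

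The upper bound in \cref{main} says that the zero function can be approximated well on $E$ with coefficients from a finite set. Approximating an arbitrary bounded array in this way is the problem of \emph{one-bit quantization}. For $r=1$, Daubechies and DeVore \cite{DD} obtained superpolynomial accuracy, and G\"unt\"urk \cite{Gun} obtained exponential accuracy; see also \cite{DGK}. Applying G\"unt\"urk's scheme along a coordinate axis of an $r$-dimensional array, with a band of diameter about $1/L$, gives error $\exp(-\Omega(L))$. We know of no better rate in the literature; see \cite{KV} for two-dimensional schemes. We show that the true rate is $\exp(-\Theta(L^r))$ for a cube or a ball. For $\varphi\in\ell^1(\Z^r)$, write $\widehat\varphi(\theta)=\sum_s\varphi(s)e^{-i\theta\cdot s}$.

\begin{theorem}\label{onebit}
For every $r\ge1$ and $0<\mu<1$ there are constants $c,C>0$ with the following property. Let $E\subseteq\T^r$ be symmetric convex of measure $v$. For every $x:\Z^r\to[-\mu,\mu]$ there is $b:\Z^r\to\{-1,1\}$ such that
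\[
\|\varphi*(x-b)\|_\infty\le Ce^{-c/v}\|\varphi\|_1
\]
for all $\varphi\in\ell^1(\Z^r)$ with $\widehat\varphi=0$ outside $E$. Conversely, there are such an $x$ and such a $\varphi\ne0$ for which every $b:\Z^r\to\{-1,1\}$ satisfies $\|\varphi*(x-b)\|_\infty\ge ce^{-C/v}\|\varphi\|_1$.
\end{theorem}

We then return to spiders. Sun and Yue study them in the hope of finding a variant of trace reconstruction in which the upper and lower bounds can be made to meet. We give such a variant, in which the bounds agree up to a constant factor in the exponent and the lower bound holds for all algorithms. Suppose that the labels come from $\{1,\dots,r\}$ and that a trace does not show the left-to-right order of the legs. The \emph{composition} of a leg is the vector counting each of its letters, and the \emph{profile} of a spider is the multiset of compositions of its legs.

\begin{theorem}\label{spider}
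Fix $r\ge1$ and $q\in(0,1)$. There are constants $c,C>0$ such that the following holds whenever $n\ge C$ and $\log n\le d\le n^c$. Put
\[
M=d^{\frac r{2r+2}}(\log n)^{\frac{r+2}{2r+2}}.
\]
For spiders with at most $n$ labeled nodes and legs of length at most $d$, $\exp(CM)$ unordered traces suffice to recover the profile with probability $1-1/n$. No algorithm recovers every such profile with probability $2/3$ from fewer than $\exp(cM)$ unordered traces.
\end{theorem}

For $r=1$ the profile is the shape of the spider, so recovering the shape takes $\exp(\Theta(d^{1/4}(\log n)^{3/4}))$ traces in this range. The closest earlier approach treats the observed lengths as samples from a mixture of binomials \cite{KMMP,GGY}, and it leads to the exponent $1/3$. We gain by using the fact that one trace samples each leg exactly once.

\Cref{main} also removes the factor $(\log n)^{2/3}$ from the exponent of the bound in \cite{SY} for ordered spiders, up to a polynomial factor in the number of traces (\cref{ordered}). We do not determine the complexity of that ordered problem. Concatenating the legs reduces it to the string problem, so the quasipolynomial bounds above are stronger than \cref{ordered} unless $nq^d$ is polylogarithmic.

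\section{Preliminaries}

Logarithms are natural, and $p=1-q$. Constants may depend on $r$, $q$ and $\mu$, but on nothing else. We write $z^s=z_1^{s_1}\cdots z_r^{s_r}$ and $e^{i\theta}=(e^{i\theta_1},\dots,e^{i\theta_r})$.

\subsection{Convex sets in the torus}

For $L=(L_1,\dots,L_r)$ with all $L_i\ge1$, define the box
\[
B(L)=\prod_{i=1}^r[-\pi/L_i,\pi/L_i].
\]
Its measure in $\T^r$ is $1/V$, where $V=L_1\cdots L_r$. A change of coordinates in $\mathrm{GL}_r(\Z)$ preserves measure and permutes the monomials $z^s$, $s\in\Z^r$. Negative exponents do not matter, since multiplying by a monomial does not change the modulus on the torus. Hence such a change preserves $m(E,H)$. It also preserves the assertions of \cref{onebit}. This invariance is available because the degree is unrestricted, and it reduces convex sets to boxes.

\begin{lemma}\label{boxes}
There is $A=A(r)\ge1$ such that, after a change of coordinates in $\mathrm{GL}_r(\Z)$, every convex set $E\subseteq\T^r$ satisfies
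\[
\theta^0+B(AL)\subseteq E\subseteq\theta^0+B(L)
\]
for some $L$ and $\theta^0$. If $E$ is symmetric convex, one can take $\theta^0=0$. In particular, the measure $v$ of $E$ satisfies $A^{-r}/v\le V\le1/v$.
\end{lemma}

\begin{proof}
Let $E$ be the image of $K\subseteq\R^r$. By John's theorem there is an ellipsoid $K_0$ centered at the origin with $\theta^0+K_0\subseteq K\subseteq\theta^0+rK_0$, and $\theta^0=0$ if $K=-K$. Use the Euclidean structure whose unit ball is $K_0$. By Hermite's inequality \cite{Cassels}, the lattice $2\pi\Z^r$ has a basis $b_1,\dots,b_r$ for which $\prod_i\|b_i\|$ is at most $\gamma$ times the covolume, where $\gamma\ge1$ depends only on $r$. For $u=\sum_it_ib_i$, Cramer's rule and Hadamard's inequality give $|t_i|\,\|b_i\|\le\gamma\|u\|$. Also $\|u\|\le\sum_i|t_i|\,\|b_i\|$.

In the coordinates $\theta_i=2\pi t_i$, it follows that $K_0$ contains the box $|\theta_i|\le2\pi/(r\|b_i\|)$, and $rK_0$ lies in the box $|\theta_i|\le2\pi r\gamma/\|b_i\|$. Take $L_i=\max\{1,\|b_i\|/(2r\gamma)\}$ and $A=r^2\gamma$.
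\end{proof}

\subsection{Deletion channel for unordered spiders}

Each non-root node is deleted independently with probability $q$. The surviving nodes of a leg keep their order, and a leg with no surviving node disappears.

\begin{definition}
An \emph{unordered trace} of a spider is the multiset of nonempty words formed by the surviving labels of its legs.
\end{definition}

A leg of composition $a$ yields a word of composition $b$, where the $b_j\sim\mathrm{Bin}(a_j,p)$ are independent. Thus the law of the profile of a trace depends only on the profile of the spider, and
\begin{equation}\label{thin}
\E[w^b]=z^a\qquad\text{when }z_j=q+pw_j\text{ for all }j.
\end{equation}
To evaluate at points of the unit circle, we use the following estimate. If $0\le\delta<1$ and $w=(e^{it}-\delta)/(1-\delta)$, then $|w|^2=1+2\delta(1-\cos t)/(1-\delta)^2$. Therefore
\begin{equation}\label{modulus}
1\le|w|\le\exp\left(\frac{\delta t^2}{2(1-\delta)^2}\right).
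\end{equation}

We also use the \emph{best-match algorithm}, as in \cite{DOS,NP,SY}. Suppose that there are $\mathcal N$ candidate laws, and that for each pair we have an event whose probabilities under the two differ by at least $\varepsilon$. In each pair, declare the winner to be the candidate whose probability is nearer to the empirical frequency. By Hoeffding's inequality and a union bound, $\mathcal O(\varepsilon^{-2}\log(\mathcal Nn))$ samples suffice for the true candidate to win all of its comparisons with probability $1-1/n$.

\subsection{Generating function for unordered traces}

Add empty legs to a spider until it has exactly $n$ legs, with compositions $a^1,\dots,a^n$. Its profile is encoded by
\[
F(z)=\sum_{i=1}^nz^{a^i}.
\]
The next lemma shows that traces give access to $F$ at a cost that can be traded against a parameter $k$. The case $k=1$ corresponds to the mean-based approach.

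\begin{lemma}\label{genfunc}
Let $F$ and $F'$ belong to two spiders with at most $n$ labeled nodes and legs of length at most $d$. Let $\varepsilon$ be the total variation distance between the laws of the profiles of their traces. If $k\ge1$ is an integer and $|\theta_j|\le\pi/L$ for all $j$, then
\[
|F(e^{i\theta})-F'(e^{i\theta})|\le12\,\varepsilon\,k\,(2n)^k\exp\left(\frac{\pi^2qd}{2p^2kL^2}\right).
\]
\end{lemma}

\begin{proof}
Put $z_j=e^{i\theta_j/k}$ and $w_j=(z_j-q)/p$. By \eqref{modulus}, every composition $b$ of a word of length at most $d$ satisfies
\[
|w^b|\le\rho:=\exp\left(\frac{\pi^2qd}{2p^2k^2L^2}\right).
\]
Let $b^1,\dots,b^n$ be the compositions of the $n$ legs after deletion. The product $Y(t)=\prod_i(1+tw^{b^i})$ is a function of the profile of the trace. Since the legs are independent, \eqref{thin} gives
\[
\E[Y(t)]=P(t):=\prod_i(1+tz^{a^i}).
\]
Define $P'$ in the same way for the second spider.

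For $|t|\le1/(2n\rho)$ we have $|Y(t)|\le e^{1/2}$, so $|P(t)-P'(t)|\le4\varepsilon$. For these $t$, both $P(t)$ and $P'(t)$ lie in the disk $|u-1|\le2/3$, where the principal logarithm is $3$-Lipschitz. Hence $|\log P(t)-\log P'(t)|\le12\varepsilon$. The coefficient of $t^k$ in $\log P(t)$ is $(-1)^{k-1}F(e^{i\theta})/k$, and Cauchy's estimate finishes the proof.
\end{proof}

\section{Proof of main result}

\subsection{Overview of the argument}

We pass from $r$ variables to one by a Kronecker substitution. Given positive integers $N_1,\dots,N_{r-1}$, put
\begin{equation}\label{kron}
a_1=1,\qquad a_{i+1}=a_iN_i,\qquad\ell(s)=\sum_{i=1}^ra_is_i.
\end{equation}
The usual substitution takes $N_i$ larger than the degree, so that $\ell$ is injective on the exponents. We instead take $N_i$ comparable to $L_i$. Many exponents then collide, and we combine them using weights whose Fourier transforms fit inside the box. The following identity controls the collisions.

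\begin{lemma}\label{slices}
Let $\psi_1,\dots,\psi_{r-1}:\Z\to\C$. Suppose that on each residue class modulo $N_i$, the sum of $\psi_i$ is $1$ and the sum of $|\psi_i|$ is at most $\beta$. Then for every $k\in\Z$,
\[
\sum_{\ell(s)=k}\ \prod_{i<r}\psi_i(s_i)=1\qquad\text{and}\qquad\sum_{\ell(s)=k}\ \prod_{i<r}|\psi_i(s_i)|\le\beta^{r-1}.
\]
\end{lemma}

\begin{proof}
The equation $\ell(s)=k$ confines $s_1$ to a residue class modulo $N_1$. Given $s_1$, it confines $s_2$ to a residue class modulo $N_2$, and so on. Finally, $s_1,\dots,s_{r-1}$ determine $s_r$. Sum over $s_{r-1}$ first and over $s_1$ last.
\end{proof}

With Fej\'er weights, this turns a polynomial on a box of measure $1/V$ into a univariate polynomial with equally bounded coefficients on an arc of measure about $1/V$. In \cref{sec:onebit} we use interpolation weights to carry a univariate filter in the opposite direction.

\subsection{Littlewood polynomials}

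The univariate inequality is due to Borwein and Erd\'elyi \cite{BE}. We include a short proof along their lines, since we need the dependence on $H$.

\begin{lemma}\label{be}
Let $g$ be a polynomial with $|g(0)|\ge1$ whose coefficients have modulus at most $H$. For $0<\alpha\le\pi$,
\[
S:=\max_{|t|\le\alpha}|g(e^{it})|\ge(4H)^{-2\pi/\alpha}.
\]
\end{lemma}

\begin{proof}
For $\alpha=\pi$ this follows from the maximum principle, so let $\alpha<\pi$. Put $\omega=e^{i\alpha}$, and let $\beta(z)$ be the harmonic measure of the arc, seen from a point $z$ of the unit disk. Then $\beta(0)=\alpha/\pi$, and
\[
\sin(\pi\beta(z))=\frac{(1-|z|^2)\,|\omega-\bar\omega|}{2\,|z-\omega|\,|z-\bar\omega|}.
\]
Indeed, both sides are invariant under automorphisms of the disk, and they agree at $z=0$ for every arc.

On the curve $\beta(z)=\alpha/(2\pi)$, this gives $|z-\omega||z-\bar\omega|\le4(1-|z|)$. Since $|g(z)|\le H/(1-|z|)$, the function $G(z)=g(z)(z-\omega)(z-\bar\omega)$ has modulus at most $4H$ on that curve. On the arc it has modulus at most $4S$. In the region $\{\beta>\alpha/(2\pi)\}$, the harmonic measure of the arc seen from $0$ is
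\[
\lambda=\frac{\alpha/(2\pi)}{1-\alpha/(2\pi)}\ge\frac\alpha{2\pi}.
\]
The two-constants theorem gives $1\le|G(0)|\le(4H)^{1-\lambda}(4S)^\lambda$. Thus $S\ge H(4H)^{-1/\lambda}\ge(4H)^{-2\pi/\alpha}$.
\end{proof}

\begin{proposition}\label{boxlower}
Let $f(z)=\sum_sf_sz^s$ be a nonzero polynomial in $r$ variables whose nonzero coefficients are complex numbers with $1\le|f_s|\le H$. For every $L$ and $\theta^0$,
\[
\max_{\theta\in\theta^0+B(L)}|f(e^{i\theta})|\ge(4H)^{-4^rV}.
\]
\end{proposition}

\begin{proof}
Replacing $f_s$ by $f_se^{i\theta^0\cdot s}$, we may assume that $\theta^0=0$. Take $N_i=\lceil3L_i\rceil\le4L_i$ in \eqref{kron}. Choose a point of the support of $f$ at which $\ell$ is smallest, and divide $f$ by the corresponding monomial. Now $|f_0|\ge1$, and $\ell\ge0$ on the support.

Let $\mathsf F(y)=(\sin\pi y)^2/(\pi y)^2$, with $\mathsf F(0)=1$. This function is nonnegative, vanishes at the nonzero integers, and satisfies $\sum_{j\in\Z}\mathsf F(y+j)=1$ for all $y$. Define
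\[
\omega(s)=\prod_{i<r}\mathsf F(s_i/N_i),\qquad g(z)=\sum_sf_s\,\omega(s)\,z^{\ell(s)}.
\]
By \cref{slices}, every coefficient of the polynomial $g$ has modulus at most $H$. Suppose that $\ell(s)=0$ and $\omega(s)\ne0$. Then $s_1$ is a multiple of $N_1$, so $s_1=0$. In turn $s_2$ is a multiple of $N_2$, so $s_2=0$, and eventually $s=0$. Hence $g(0)=f_0$.

We have $\mathsf F(y)=\int_{-1}^1(1-|u|)e^{2\pi iuy}\,du$. So $\omega(s)=\E[e^{i\xi\cdot s}]$ for a random vector $\xi$ with $\xi_r=0$ and $|\xi_i|\le2\pi/N_i$ for $i<r$. Writing $a=(a_1,\dots,a_r)$, we obtain
\[
g(e^{it})=\E\left[f\bigl(e^{i(ta+\xi)}\bigr)\right].
\]
Let $\Lambda=L_ra_r\le4^{r-1}V$ and $|t|\le\pi/\Lambda$. Then $|ta_r|\le\pi/L_r$. For $i<r$ we have $a_i/a_r\le1/N_i$, so $|ta_i+\xi_i|\le3\pi/N_i\le\pi/L_i$. Thus $ta+\xi\in B(L)$. By \cref{be},
\[
\max_{\theta\in B(L)}|f(e^{i\theta})|\ge\max_{|t|\le\pi/\Lambda}|g(e^{it})|\ge(4H)^{-2\Lambda}\ge(4H)^{-4^rV}.\qedhere
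\]
\end{proof}

\subsection{Completing the proof}

The matching examples come from the pigeonhole principle, as in \cite{BEK,KLS}.

\begin{lemma}\label{pigeon}
Let $Q$ be a finite set, let $u_1,\dots,u_J:Q\to\C$ have modulus at most $1$, and let $0<\varepsilon\le1$. If $H\ge1$ is an integer and
\[
|Q|\log(H+1)>2J\log(5H|Q|/\varepsilon),
\]
then some nonzero $f:Q\to\Z\cap[-H,H]$ satisfies $|\sum_sf_su_j(s)|\le\varepsilon$ for all $j$.
\end{lemma}

\begin{proof}
For $g:Q\to\{0,\dots,H\}$, each sum $\sum_sg_su_j(s)$ has modulus at most $H|Q|$. That disk is covered by at most $(5H|Q|/\varepsilon)^2$ squares of side $\varepsilon/2$. Two different functions $g$ therefore give the same square for every $j$. Take their difference.
\end{proof}

\begin{proof}[Proof of \cref{main}]
Apply \cref{boxes}. \Cref{boxlower}, used on the inner box, gives $m(E,H)\ge(4H)^{-(4A)^r/v}$. This is the lower bound.

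For the upper bound, we may assume that $V$ exceeds a large constant, because $V\ge A^{-r}/v$. Put
\[
\kappa=\frac1{40r},\qquad c_1=\frac{\kappa^r}{2^{r+2}},\qquad K=\lfloor c_1V\log(H+1)\rfloor,\qquad W_i=\lceil\kappa KL_i\rceil.
\]
Let $Q=\prod_i\{0,\dots,W_i-1\}$. For $V$ large, uniformly in $H$, we have $\kappa K\ge1$ and $\log(5H|Q|)\le K/6$. For $\alpha\in\Z_{\ge0}^r$ define
\[
u_\alpha(s)=e^{i\theta^0\cdot s}\prod_i(s_i/W_i)^{\alpha_i}.
\]
\Cref{pigeon} applies to the functions $u_\alpha$ with $\alpha\in\{0,\dots,K\}^r$ and $\varepsilon=2^{-K}$, since
\[
|Q|\log(H+1)\ge\frac{\kappa^rK^{r+1}}{c_1}=2^{r+2}K^{r+1}>2(K+1)^r\left(\frac K6+K\log2\right).
\]
Let $f(z)=\sum_{s\in Q}f_sz^s$ be the resulting polynomial.

For $\theta\in B(L)$ put $x_j=\theta_jW_j$, so that $X:=\sum_j|x_j|\le2\pi r\kappa K$. Expanding the exponential gives
\[
f\bigl(e^{i(\theta^0+\theta)}\bigr)=\sum_\alpha\ \prod_j\frac{(ix_j)^{\alpha_j}}{\alpha_j!}\ \sum_{s\in Q}f_su_\alpha(s).
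\]
The terms with $\alpha\in\{0,\dots,K\}^r$ contribute at most $2^{-K}e^X$. The other terms have $\sum_j\alpha_j>K$, so they contribute at most $H|Q|\,2^{-K}e^{2X}$. Since $2X\le\pi K/10$, the total is at most
\[
2H|Q|e^{-K/3}\le e^{-K/6}\le(2H)^{-c/v}.
\]
This bound holds on the outer box, and hence on $E$.
\end{proof}

\section{One-bit approximation}\label{sec:onebit}

We prove \cref{onebit} by a greedy feedback scheme. The univariate filter and the greedy rule are G\"unt\"urk's \cite{Gun}. The new step is to lift the filter to $\Z^r$, so that a box of measure $1/V$ behaves like an arc of measure about $1/V$.

\subsection{Two univariate kernels}

\begin{lemma}\label{filter}
Let $\sigma,m\ge1$ be integers, and put $k_j=1+\sigma j^2$ for $0\le j<m$. There are real numbers $h_j$ with $\sum_j|h_j|\le e^{6/\sigma}$, a number $0<\Gamma\le(2\sigma m)^m$, and a bounded real random variable $\tau$ such that
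\[
1-\sum_jh_je^{-ik_j\omega}=\Gamma\,(i\omega)^m\,\E[e^{-i\tau\omega}]\qquad\text{for all }\omega\in\R.
\]
\end{lemma}

\begin{proof}
Let $h_j=\prod_{i\ne j}k_i/(k_i-k_j)$. These are the weights of Lagrange extrapolation from the nodes $k_j$ to $0$. The Hermite--Genocchi formula for the remainder gives the identity, with
\[
\Gamma=\frac{k_0\cdots k_{m-1}}{m!}\le(2\sigma m)^m.
\]
We have $|h_0|\le\prod_{i\ge1}(1+1/(\sigma i^2))\le e^{2/\sigma}$. For $j\ge1$,
\[
|h_j|\le\frac{e^{2/\sigma}}{\sigma j^2}\prod_{\substack{1\le i<m\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac{e^{2/\sigma}}{\sigma j^2}\cdot\frac{2\,((m-1)!)^2}{(m-1-j)!\,(m-1+j)!}\le\frac{2e^{2/\sigma}}{\sigma j^2}.
\]
Summing gives $\sum_j|h_j|\le e^{2/\sigma}(1+4/\sigma)\le e^{6/\sigma}$.
\end{proof}

\begin{lemma}\label{interp}
For $0<\eta\le1/4$ there is $\psi:\R\to\R$ such that, for all $y\in\R$ and $|\xi|\le\eta$,
\[
\sum_{j\in\Z}\psi(y+j)e^{-2\pi i\xi(y+j)}=1\qquad\text{and}\qquad\sum_{j\in\Z}|\psi(y+j)|\le\sqrt{1+4\eta}.
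\]
\end{lemma}

\begin{proof}
Let $S_a(y)=\int_{-a}^ae^{2\pi i\xi y}\,d\xi$, and take $\psi=2S_{1/4}S_{1/4+\eta}$. The Fourier transform of $\psi$ is continuous, equals $1$ on $[-\eta,\eta]$, and vanishes when $|\xi|\ge1/2+\eta$. Poisson summation gives the identity. By Parseval's formula, $\sum_jS_a(y+j)^2=2a$ for $a\le1/2$. The inequality now follows from Cauchy--Schwarz.
\end{proof}

\subsection{The construction}

By \cref{boxes}, we may assume that $E\subseteq B(L)$, that $V\ge A^{-r}/v$, and that $L_r$ is the largest $L_i$. Choose $\sigma$ and $\eta$, depending only on $r$ and $\mu$, so that
\[
e^{6/\sigma}(1+4\eta)^{(r-1)/2}\le2-\mu.
\]
If $V$ is bounded by a constant, any $b$ will do. So assume that $V$ is large, and in particular that $L_r\ge1/\eta$.

For $i<r$, make the following choices. If $\eta L_i\ge1$, take $N_i=\lfloor\eta L_i\rfloor$ and $\psi_i(t)=\psi(t/N_i)$. Otherwise take $N_i=1$, and let $\psi_i$ be the indicator of $0$. With $a_i$ and $\ell$ as in \eqref{kron}, we have
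\[
\Lambda:=L_ra_r\ge(\eta/2)^{r-1}V.
\]
For $k\in\Z$, define $D_k:\Z^r\to\R$ by
\[
D_k(s)=\mathbf 1\{\ell(s)=k\}\prod_{i<r}\psi_i(s_i).
\]
\Cref{slices,interp} give $\|D_k\|_1\le(1+4\eta)^{(r-1)/2}$. We claim that
\begin{equation}\label{delay}
\widehat{D_k}(\theta)=e^{-ik\theta_r/a_r}\qquad\text{for }\theta\in B(L).
\end{equation}
To see this, write
\[
\theta\cdot s=\frac{\theta_r}{a_r}\,\ell(s)+\sum_{i<r}\omega_is_i,\qquad\omega_i=\theta_i-\frac{\theta_ra_i}{a_r}.
\]
If $\eta L_i\ge1$, then $|\omega_i|\le\pi/L_i+\pi/(L_rN_i)\le2\pi\eta/N_i$. By \cref{interp}, the function $\psi_i(t)e^{-i\omega_it}$ then sums to $1$ on every residue class modulo $N_i$. The same is trivially true when $\eta L_i<1$. So \eqref{delay} follows from \cref{slices}.

Take $m=\lfloor\Lambda/(2\pi e\sigma)\rfloor\ge1$ in \cref{filter}, and put $h=\sum_jh_jD_{k_j}$. This real array is supported on $\{\ell\ge1\}$, and $\|h\|_1\le2-\mu$. On $B(L)$ we have
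\begin{equation}\label{symbol}
1-\widehat h(\theta)=\Gamma\,(i\theta_r/a_r)^m\,\E[e^{-i\tau\theta_r/a_r}].
\end{equation}

We next bound the effect of this multiplier in $\ell^1$. On $|\theta_r|\le\pi/L_r$, the function $\theta_r$ agrees with a triangular wave of period $4\pi/L_r$, whose Fourier coefficients have absolute sum $\pi/L_r$. So on $B(L)$, the right side of \eqref{symbol} is a superposition of exponentials $e^{-it\theta_r}$ with $t\in\R$, of total absolute weight at most
\[
\Gamma(\pi/\Lambda)^m\le(2\pi\sigma m/\Lambda)^m\le e^{-m}.
\]
By \cref{interp}, each $e^{-it\theta_r}$ agrees on $|\theta_r|\le\pi/L_r$ with the Fourier transform of the sequence $(\psi(j-t))_{j\in\Z}$, which has $\ell^1$ norm at most $2$. Consequently, if $\widehat\varphi$ vanishes outside $E$, then
\begin{equation}\label{smallfilter}
\|\varphi-\varphi*h\|_1\le2e^{-m}\|\varphi\|_1.
\end{equation}

It remains to choose the signs. Fix an integer $K$, and set $u=0$ on $\{\ell<-K\}$. On the hyperplanes $\ell=-K,-K+1,\dots$ in turn, define
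\[
y(s)=x(s)+(h*u)(s),\qquad b(s)=\operatorname{sign}y(s),\qquad u(s)=y(s)-b(s),
\]
where $\operatorname{sign}0=1$. The value $(h*u)(s)$ involves only earlier hyperplanes. If $|u|\le1$ on those, then $|y(s)|\le\mu+\|h\|_1\le2$, and so $|u(s)|\le1$.

Let $K\to\infty$ along a subsequence on which $u$ and $b$ converge pointwise. Since $h\in\ell^1$, the limits satisfy $x-b=u-h*u$ on all of $\Z^r$, with $\|u\|_\infty\le1$. By \eqref{smallfilter},
\[
\|\varphi*(x-b)\|_\infty\le2e^{-m}\|\varphi\|_1\le Ce^{-c/v}\|\varphi\|_1.
\]
This proves the first assertion of \cref{onebit}.

\subsection{Optimality}

The converse is the usual entropy argument. By \cref{boxes}, we may assume that $E\supseteq B(L')$, where $V'=\prod_iL_i'\le A^r/v$. Let $\varphi$ be a product of de la Vall\'ee Poussin kernels, with $\widehat\varphi=1$ on $B(2L')$, $\widehat\varphi=0$ outside $B(L')$, and $\|\varphi\|_1\le3^r$.

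Suppose that $\varepsilon>0$ and that every $x$ has a sign array $b$ with $\|\varphi*(x-b)\|_\infty\le\varepsilon$. Choose an integer $R$ such that $\varphi$ has $\ell^1$ mass at most $\varepsilon/2$ outside $[-R,R]^r$. Consider the real arrays that have period $P$ in each coordinate and spectrum in $B(2L')$. They satisfy $\varphi*x=x$, and for large $P$ they form a space of dimension
\[
\nu\ge\prod_i\left(\frac P{2L_i'}-1\right).
\]
By a volume comparison, the ball $\|x\|_\infty\le\mu$ in this space contains at least $(\mu/(4\varepsilon))^\nu$ points at mutual distance at least $4\varepsilon$. If the sign arrays of two of these points agreed on $[-R,P+R)^r$, the points would be within $3\varepsilon$ of each other. Hence
\[
(\mu/(4\varepsilon))^\nu\le2^{(P+2R)^r}.
\]
Letting $P\to\infty$ gives $\varepsilon\ge(\mu/4)\,2^{-2^rV'}$. For $\varepsilon$ equal to half of this quantity, some $x$ therefore has no such $b$. This completes the proof of \cref{onebit}. \qed

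\section{Trace bounds for spiders}

\subsection{The upper bound}

Take two spiders as in \cref{spider} with different profiles. Then $F-F'$ is a nonzero polynomial with integer coefficients in $[-n,n]$. Put
\[
L=(d/\log n)^{1/(2r+2)}\ge1,\qquad k=\lceil L^r\rceil,
\]
so that $M=L^r\log n=d/L^{r+2}$. By \cref{boxlower}, there is $\theta$ with $|\theta_j|\le\pi/L$ for all $j$ and
\[
|F(e^{i\theta})-F'(e^{i\theta})|\ge(4n)^{-4^rL^r}.
\]
\Cref{genfunc} now shows that the laws of the trace profiles are at total variation distance at least
\[
\exp\left(-\mathcal O\left(L^r\log n+k\log n+\frac d{kL^2}\right)\right)=\exp(-\mathcal O(M)).
\]
There are at most $(d+1)^{rn}$ profiles, and $M\ge\log n$. So the best-match algorithm succeeds with $\exp(\mathcal O(M))$ traces. This proves the first assertion of \cref{spider}.

\subsection{The lower bound}

We hide a small number of special legs among many identical ones. Statistics involving many special legs are then weak, and we cancel those involving few by matching moments. The orthogonal expansion that we use is similar to the one in Han and Niles-Weed's study of permutation mixtures \cite{HN}.

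Assume that $n$ is large and $\log n\le d\le n^{1/(20r)}$. Put
\[
D=\lfloor d/r\rfloor,\qquad W=\lfloor\kappa\sqrt{d\log n}\rfloor,\qquad\beta=\frac{8pW^2}{qD},\qquad H=\lfloor n^{1/20}\rfloor.
\]
Here $\kappa>0$ is a constant small enough that $W\le D/2$ and $e^{4r\beta}\le n^{1/10}$. Let $Q=\{1,\dots,W\}^r$, so that $H|Q|\le n^{1/10}$.

For $s\in Q\cup\{0\}$, let $X_s$ be the leg consisting of $D-s_1$ copies of the letter $1$, then $D-s_2$ copies of the letter $2$, and so on. A trace of $X_s$ is determined by its composition. Let $P_s$ be the law of that composition, and put $v_s=dP_s/dP_0-1\in L^2(P_0)$. This function has mean zero.

\begin{lemma}\label{expand}
There are orthonormal functions $\chi_j\in L^2(P_0)$, indexed by the nonzero $j\in\{0,\dots,W\}^r$, such that
\[
v_s=\sum_jR_j(s/W)\,\chi_j\qquad\text{for all }s\in Q.
\]
Here $R_j$ is a polynomial of degree $|j|=\sum_ij_i$ whose coefficients have absolute sum at most $(\beta^{|j|}/j!)^{1/2}$, where $j!=\prod_ij_i!$.
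\end{lemma}

\begin{proof}
The letters are independent, so it suffices to expand $dP_s/dP_0$ for $r=1$ and take products. Let $\xi_1,\dots,\xi_D$ be independent Bernoulli variables of mean $p$, and put $\zeta_i=(1-\xi_i)/q-1$. These have mean $0$ and variance $p/q$. The likelihood ratio of $\mathrm{Bin}(D-s,p)$ to $\mathrm{Bin}(D,p)$ is
\[
\E\Bigl[\,\prod_{i\le s}(1+\zeta_i)\Bigm|\sum_i\xi_i\Bigr]=\sum_{j=0}^W\binom sj\frac{e_j(\zeta)}{\binom Dj},
\]
where $e_j$ is the elementary symmetric polynomial. The functions $e_j(\zeta)/\binom Dj$ depend only on $\sum_i\xi_i$ and are orthogonal. For $j\le D/2$, their squared norms are
\[
\frac{(p/q)^j}{\binom Dj}\le j!\left(\frac{2p}{qD}\right)^j.
\]
For $j\le W$, the coefficients of $\binom sj$ as a polynomial in $s/W$ have absolute sum at most $(2W)^j/j!$. Normalizing gives the claim.
\end{proof}

In particular, $\|v_s\|^2\le e^{r\beta}\le n^{1/40}$.

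For a small constant $c_2>0$, set
\[
k=\left\lfloor c_2(d/\log n)^{r/(2r+2)}\right\rfloor,\qquad K=\lceil4k\log n\rceil.
\]
If $k\ge1$, \cref{pigeon} gives a nonzero $f:Q\to\Z\cap[-H,H]$ with
\begin{equation}\label{moments}
\Bigl|\sum_sf_s\,(s/W)^\alpha\Bigr|\le2^{-K}\qquad\text{for all }\alpha\in\{0,\dots,K\}^r.
\end{equation}
Indeed, the left side of the condition in that lemma is $\Omega((d\log n)^{r/2}\log n)$, and the right side is $\mathcal O((k\log n)^{r+1})$. If $k=0$, let $f$ be the indicator of any point of $Q$.

The first spider has $\max\{f_s,0\}$ copies of $X_s$ for each $s\in Q$, and the second has $\max\{-f_s,0\}$ copies. Call these legs \emph{special}. Each spider has at most $n^{1/10}$ of them. Add copies of $X_0$ until both spiders have $N=\lfloor n/d\rfloor\ge n^{9/10}$ legs. The two profiles are different.

Consider the list of all $N$ leg traces, including the empty ones, in uniformly random order. The unordered trace is a function of this list. Let $\Phi$ and $\Phi'$ be the densities of the list with respect to $P_0^{\otimes N}$ for the two spiders. If the special legs of the first spider have indices $s^1,s^2,\dots$, define
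\[
\Psi_l=\sum_{i_1,\dots,i_l\text{ distinct}}v_{s^{i_1}}\otimes\cdots\otimes v_{s^{i_l}},\qquad\Pi_l=\sum_iv_{s^i}^{\otimes l}.
\]
Define $\Psi_l'$ and $\Pi_l'$ likewise. Write $(N)_l=N!/(N-l)!$. Expanding the product of the factors $1+v_{s^i}$ and averaging over the order gives
\[
\Phi(y)=1+\sum_{l\ge1}\frac1{(N)_l}\sum_{t_1<\dots<t_l}\Psi_l(y_{t_1},\dots,y_{t_l}).
\]
Terms with different sets $\{t_1,\dots,t_l\}$ are orthogonal, because each $v_s$ has mean zero. Therefore
\begin{equation}\label{chaos}
\|\Phi-\Phi'\|^2=\sum_{1\le l\le n^{1/10}}\frac{\|\Psi_l-\Psi_l'\|^2}{l!\,(N)_l}.
\end{equation}

First consider the terms with $l>k$. We have $\|\Psi_l\|,\|\Psi_l'\|\le(n^{1/10}n^{1/80})^l\le n^{l/8}$ and $(N)_l\ge(N/2)^l$. So these terms sum to at most
\[
\sum_{l>k}4\,(2n^{-13/20})^l\le8n^{-3(k+1)/5}.
\]

Now let $1\le l\le k$. By \cref{expand},
\[
\|\Pi_l-\Pi_l'\|^2=\sum_{j^1,\dots,j^l}\Bigl|\sum_sf_s\prod_{t=1}^lR_{j^t}(s/W)\Bigr|^2.
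\]
The coefficients of $\prod_tR_{j^t}$ have absolute sum at most $\prod_t(\beta^{|j^t|}/j^t!)^{1/2}$. If $\sum_t|j^t|\le K$, we bound the contribution of each monomial by \eqref{moments}. Otherwise we bound it by $H|Q|$ and use $1\le4^{-K}\prod_t4^{|j^t|}$. This gives
\[
\|\Pi_l-\Pi_l'\|^2\le4^{-K}e^{lr\beta}+(H|Q|)^2\,4^{-K}e^{4lr\beta}\le4^{-K}n^{2l}.
\]
By inclusion--exclusion, $\Psi_l$ is a signed sum of $l!$ tensor products, up to the order of the coordinates. There is one product for each permutation of $\{1,\dots,l\}$, with a factor $\Pi_b$ for each cycle of length $b$. Since $\|\Pi_b\|,\|\Pi_b'\|\le n^b$, replacing one factor at a time gives
\[
\|\Psi_l-\Psi_l'\|\le l!\cdot l\cdot2^{-K}n^l.
\]
We have $l!\le(N)_l$ and $4^{-K}\le n^{-5k}$. So when $k\ge1$, the terms of \eqref{chaos} with $l\le k$ sum to at most
\[
n^{-5k}\sum_{l\le k}l^2n^{2l}\le n^{-2k}\le n^{-(k+1)}.
\]

Altogether, $\|\Phi-\Phi'\|^2\le n^{-(k+1)/2}$. The laws of the two unordered traces are thus within total variation distance $n^{-(k+1)/4}$. An algorithm that is correct with probability $2/3$ on both spiders needs at least $n^{(k+1)/4}/3$ traces. Since $(k+1)\log n\ge c_2M$, this completes the proof of \cref{spider}. \qed

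\subsection{Ordered spiders}

Finally, we apply \cref{boxlower} in the setting of \cite{DRR,SY}. An $(n,d)$-spider has $n/d$ legs of length $d$ with binary labels, and its traces keep the surviving legs in their original order.

\begin{corollary}\label{ordered}
Fix $q\in(0,1)$. If $d\le\log_{1/q}n$, a mean-based algorithm reconstructs any $(n,d)$-spider with probability $1-1/n$ from
\[
n^{\mathcal O(1)}\exp\left(\mathcal O\left((nq^d/d)^{1/3}\right)\right)
\]
traces.
\end{corollary}

\begin{proof}
Let $a_{i,j}$ be the label at depth $j$ of leg $i$, with both indices starting at $0$. Pad a trace with zeros to the shape of an $(n,d)$-spider, and call its labels $b_{i,j}$. By \cite[Lemma 2.4]{SY},
\[
\E\Bigl[\sum_{i,j}b_{i,j}w_1^iw_2^j\Bigr]=p\sum_{i,j}a_{i,j}z_1^iz_2^j,\qquad z_1=q^d+(1-q^d)w_1,\quad z_2=q+pw_2.
\]
Apply \cref{boxlower} to the difference of two labelings, with $L_1=\max\{1,(nq^d/d)^{1/3}\}$ and $L_2=1$. It gives a point at which the difference of the right sides has modulus at least $p\,4^{-16L_1}$. At that point, \eqref{modulus} gives $|w_1|^{n/d}\le e^{\mathcal O(L_1)}$ and $|w_2|^d\le n^{\mathcal O(1)}$. Hence some $\E[b_{i,j}]$ differs between the two labelings by at least $n^{-\mathcal O(1)}e^{-\mathcal O(L_1)}$. Run the best-match algorithm on the $2^n$ labelings.
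\end{proof}

\section{Conclusion}

In each fixed dimension, the measure of a small convex set determines how small a Littlewood polynomial can be on it, up to a constant factor in the exponent. For symmetric convex sets, it determines the best rate of one-bit approximation in the same sense. Combined with a generating function for unordered traces, the first of these facts led to the upper half of a tight bound for recovering the profile of a spider when $\log n\le d\le n^c$.

We have not determined the best constants in \cref{main,onebit}, or how they grow with the dimension. For spiders, our lower bound needs many more legs than the length of a leg, and it would be interesting to find the complexity of recovering the profile when there are few legs. For ordered spiders, it remains to decide how long the legs must be for polynomially many traces to suffice.

\begin{thebibliography}{99}

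\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor. Reconstructing strings from random traces. In \emph{Proc. SODA}, pages 910--918, 2004.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \emph{Indiana Univ. Math. J.}, 46:1323--1346, 1997.

\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79:22--46, 1999.

\bibitem{BVW} A.~Burudgunte, P.~Valiant, and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

\bibitem{Cassels} J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.}, 158:679--710, 2003.

\bibitem{DRR} S.~Davies, M.~Z. R\'acz, and C.~Rashtchian. Reconstructing trees from traces. \emph{Ann. Appl. Probab.}, 31:2772--2810, 2021.

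\bibitem{DOS} A.~De, R.~O'Donnell, and R.~A. Servedio. Optimal mean-based algorithms for trace reconstruction. \emph{Ann. Appl. Probab.}, 29:851--874, 2019.

\bibitem{DGK} P.~Deift, C.~S. G\"unt\"urk, and F.~Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. \emph{Comm. Pure Appl. Math.}, 64:883--919, 2011.

\bibitem{GGY} V.~Gandikota, A.~Grootveld, and H.~Yang. Degree sequence reconstruction from subgraph traces. arXiv:2609.09397, 2026.

\bibitem{Gun} C.~S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56:1608--1630, 2003.

\bibitem{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

\bibitem{KLS} G.~K\'os, P.~Ligeti, and P.~Sziklai. Reconstruction of matrices from submatrices. \emph{Math. Comp.}, 78:1733--1747, 2009.

\bibitem{KV} F.~Krahmer and A.~Veselovska. Enhanced digital halftoning via weighted sigma-delta modulation. \emph{SIAM J. Imaging Sci.}, 16, 2023.

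\bibitem{KMMP} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor, and S.~Pal. Trace reconstruction: generalized and parameterized. \emph{IEEE Trans. Inform. Theory}, 67, 2021. arXiv:1904.09618.

\bibitem{NP} F.~Nazarov and Y.~Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \emph{Proc. STOC}, pages 1042--1046, 2017.

\bibitem{OAIupper} OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{OAIlower} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{SY} A.~Sun and W.~Yue. The trace reconstruction problem for spider graphs. arXiv:2209.08166, 2022.

\bibitem{ZZ} W.~Zhong and X.~Zhang. Trace reconstruction of matrices and hypermatrices. Preprint, 2024.

\end{thebibliography}

\end{document}
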